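\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\renewcommand{\v}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dg}{\delta_{\mathrm{glob}}}
\newcommand{\dl}{\delta_{\mathrm{loc}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp Dimension-Free Thresholds for the Boolean Relaxation of Sparse Minimum-Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
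Sparse minimum-variance selection asks for the least risky portfolio that holds at most $k$ of $p$ assets. Moka, Quiroz, Asimit and Muller (2025) relax this problem to a continuous one with a tuning parameter $\delta$. They use concavity to show that the relaxation is exact once $\delta$ reaches the largest eigenvalue of the covariance matrix, which can grow linearly in $p$. We show that exactness sets in long before concavity, and we find the optimal thresholds. In its variance-scaled form, the relaxation is exact for all $\delta\ge 2/3$. If the unrestricted optimum holds more than $k$ assets, every local minimizer is binary for all $\delta\ge 6/7$. Neither constant can be lowered for any $1\le k<p$. Below $2/3$, the worst-case ratio of the sparse optimum to the relaxed optimum is exactly $2/(3\delta)$. A deterministic $O(p^3)$ algorithm rounds any fractional point within this ratio, and without loss when $\delta\ge 2/3$. The argument also covers mean-variance and long-only portfolios, and it removes the largest eigenvalue from a recent exactness threshold for generalized linear models.
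\end{abstract}

\section{Introduction}

We determine how large the tuning parameter of a Boolean relaxation must be before the relaxation becomes equivalent to sparse portfolio selection. The underlying task is the minimum-variance problem of \citet{markowitz1952} with the extra requirement that at most $k$ of the $p$ assets be held. It is NP-hard, and exact methods rely on mixed-integer programming \citep{bertsimas2022}.

\citet{moka2025}, building on \citet{moka2024}, replace the selection vector $\v s\in\{0,1\}^p$ by a point $\v t\in[0,1]^p$. They minimize a smooth function $f_\delta(\v t)$ whose values at binary points do not depend on $\delta$. Their main result (Theorem~3 and Corollary~1 there) is that $f_\delta$ is concave, and the relaxation therefore exact, when $\delta$ is at least the largest eigenvalue $\eta_1$ of the covariance matrix. Their Theorem~4 adds that global minimizers approach optimal selections as $\delta\to\eta_1$, and their algorithm raises $\delta$ along a grid that ends there. When the assets share a market factor, $\eta_1$ is of order $p$.

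We prove that only the largest variance of a single asset matters, and we identify the best constants. Table~\ref{tab:summary} lists the results for the scaled relaxation, which is the version that \citet{moka2025} implement. We also give the exact worst-case gap for every $\delta$, in place of their qualitative convergence statement. These results cannot come from concavity, which we show may require $\delta$ of order $p$. We instead round all fractional coordinates jointly by determinantal sampling and compare the variance added by rounding with the penalty in $f_\delta$.

\begin{table}[h]
\centering
\caption{Guarantees for the scaled relaxation with covariance matrix $\Sigma$. The second row uses Assumption~\ref{ass:active}. Each entry in the last column is optimal.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Property & \citet{moka2025} & This paper\\
\midrule
The relaxation is exact & $\delta\ge\eta_1/\min_j\Sigma_{jj}$ & $\delta\ge 2/3$\\
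All local minimizers are binary & $\delta\ge\eta_1/\min_j\Sigma_{jj}$ & $\delta\ge 6/7$\\
Sparse optimum over relaxed optimum & tends to $1$, no rate & at most $\max\{1,2/(3\delta)\}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} sets up the problem and discusses earlier work. Section~\ref{sec:method} states the main theorems and the rounding algorithm, Section~\ref{sec:app} applies them, and Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:scaling} treats scaling, and Appendix~\ref{app:proofs} contains the proofs.

\section{Sparse portfolio optimization}
\label{sec:problem}

Vectors are bold, $\v e_j$ is the $j$th coordinate vector, and $\odot$ is the entrywise product. For symmetric matrices, $\langle A,B\rangle=\tr(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. A binary vector $\v s$ has $|\v s|$ ones and selects the principal submatrix $A_{[\v s]}$. A \emph{portfolio} is a vector $\v\beta\in\R^p$ with $\v1^\top\v\beta=1$. We say that a vector is \emph{supported by} $\v t$ if it vanishes wherever $\v t$ does.

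\subsection{Minimum-variance portfolio optimization}

The following is assumed for all our portfolio results.

\begin{assumption}
\label{ass:pd}
The covariance matrix $\Sigma\in\R^{p\times p}$ is positive definite, and $k$ is an integer with $1\le k<p$.
\end{assumption}

Let $\eta_1$ and $\eta_p$ be the largest and smallest eigenvalues of $\Sigma$, and let
\[
\rho=\max_{i\ne j}\frac{|\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}<1
\]
be the largest absolute correlation. The variance $\v\beta^\top\Sigma\v\beta$ of a portfolio has minimum $1/(\v1^\top\Sigma^{-1}\v1)$, attained only at the portfolio proportional to $\Sigma^{-1}\v1$.

\subsection{Sparse portfolio selection}

The best portfolio supported by a binary $\v s\neq\v0$ has variance $V(\v s)=1/(\v1^\top\Sigma_{[\v s]}^{-1}\v1)$. Allowing more assets cannot raise this value, so the sparse problem is
\begin{equation}
\label{eq:sparse}
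V^*=\min\{V(\v s):\v s\in\{0,1\}^p,\ |\v s|=k\}.
\end{equation}
We write $\cD_k^*$ for its set of solutions. Statements about the location of minimizers need one more assumption, which we invoke explicitly.

\begin{assumption}
\label{ass:active}
The vector $\Sigma^{-1}\v1$ has more than $k$ nonzero entries.
\end{assumption}

This excludes only the trivial case in which the unrestricted optimum already solves the sparse problem.

\subsection{Limitations and related work}

Our theorems describe the relaxation and how to round it. They do not show that a gradient method finds a global minimizer, and Proposition~\ref{prop:hard} rules out an efficient general method unless $\mathrm P=\mathrm{NP}$. We report no numerical experiments.

The exactness results that we know for this family of relaxations rest on concavity. \citet{mathur2026} extend the approach to generalized linear models, with a threshold proportional to the largest eigenvalue of the Gram matrix. \citet{cheng2026} uses a mean-variance version at small $\delta$ to screen assets.

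The closest result in spirit concerns densest $k$-subgraph. Following \citet{barman2018}, \citet{lu2026} show that a diagonally loaded quadratic relaxation is tight from a graph-independent loading onward, and that it has no fractional local optima beyond that point. Such results can be proved by exchanging mass between two coordinates, as in pipage rounding \citep{ageev2004}. Exact penalties calibrated by column norms are also known for other formulations of sparse least squares \citep{soubies2015,amir2021}. None of these results applies to $f_\delta$.

The sampling tools we use are known. Projections with a prescribed diagonal exist by \citet{horn1954}, and determinantal measures and their conditioning are treated by \citet{lyons2003}. \citet{loonis2019} use them for fixed-size sampling and give the covariance formula and the Schur product argument behind Lemma~\ref{lem:cov}. Our derandomization is the method of conditional expectations. Our extremal examples approach centered regular simplices, which are also extremal in the rounding problem of \citet{pinasco2026}. What is new here is the thresholds, their optimality, and the combination of covariance bounds that yields them.

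\section{Methodology}
\label{sec:method}

\subsection{Boolean relaxation}

Fix positive weights $\v v\in\R^p$. For $\delta>0$ and $\v t\in[0,1]^p$, put $T=\diag(\v t)$ and
\begin{equation}
\label{eq:f}
f_\delta(\v t)=-\v t^\top\bigl[T\Sigma T+\delta\diag(\v v)(I-T^2)\bigr]^{-1}\v t .
\end{equation}
The relaxation minimizes $f_\delta$ over $\cC_k=\{\v t\in[0,1]^p:\v1^\top\v t\le k\}$, or over its face $\cS_k$ on which $\v1^\top\v t=k$. The \emph{unscaled} relaxation of \citet{moka2025} has $\v v=\v1$, and their \emph{scaled} one has $v_j=\Sigma_{jj}$ (Appendix~\ref{app:scaling}). We treat both through
\[
\gamma=\max_j\Sigma_{jj}/v_j ,
\]
which equals the largest variance in the first case and $1$ in the second.

For $\v t\ne\v0$, let $V_\delta(\v t)=-1/f_\delta(\v t)$. The next lemma interprets this quantity as a penalized variance. It extends Lemma~2 of \citet{moka2025} to the boundary of the cube.

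\begin{lemma}
\label{lem:var}
For $\v t\neq\v0$, the value $V_\delta(\v t)$ is the minimum of $\v\beta^\top\Sigma\v\beta+\delta P_{\v t}(\v\beta)$ over portfolios supported by $\v t$, where
\[
P_{\v t}(\v\beta)=\sum_{j:\,t_j>0}v_j\beta_j^2\,(t_j^{-2}-1).
\]
The minimizer $\v\beta(\v t)$ is unique.
\end{lemma}

In particular, $V_\delta(\v s)=V(\v s)$ at binary points, so $V_\delta^*:=\min_{\v t\in\cC_k\setminus\{\v0\}}V_\delta(\v t)$ is at most $V^*$. The relaxation is \emph{exact} if $V_\delta^*=V^*$.

\subsection{Theoretical properties}

Define
\begin{equation}
\label{eq:thresholds}
\dg(\rho)=\frac{1+\rho}{2+\rho},
\qquad
\dl(\rho)=\frac{3x}{3+x^2}\quad\text{with }x=1+\min\{\rho,\tfrac12\}.
\end{equation}
Both functions are nondecreasing on $[0,1]$. The first runs from $1/2$ to $2/3$, and the second from $3/4$ to $6/7$. Our first theorem concerns global minimizers.

\begin{theorem}
\label{thm:global}
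The following hold.
\begin{itemize}
\item[(i)] For every $\delta>0$ and every nonzero $\v t\in\cC_k$, Algorithm~\ref{alg:round} returns a binary $\v s$ with $|\v s|=k$ and
\[
V(\v s)\le\max\Bigl\{1,\frac{\gamma\,\dg(\rho)}{\delta}\Bigr\}\,V_\delta(\v t).
\]
Consequently, $V_\delta^*\le V^*\le\max\{1,\gamma\,\dg(\rho)/\delta\}\,V_\delta^*$.
\item[(ii)] If $\delta\ge\gamma\,\dg(\rho)$, and in particular if $\delta\ge\frac23\gamma$, the relaxation is exact. Under Assumption~\ref{ass:active}, the set of minimizers of $f_\delta$ on $\cC_k$ is then $\cD_k^*$.
\end{itemize}
\end{theorem}

In the unscaled case $\gamma\le\eta_1$, and $\eta_1/\gamma$ can be arbitrarily close to $p$. Part~(ii) therefore lowers the threshold of \citet{moka2025} on every instance, sometimes by a factor of order $p$. It also shows that the global minimizers stop changing once $\delta$ reaches $\gamma\,\dg(\rho)$, so no limit $\delta\to\eta_1$ is needed.

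A descent method could still stop at a fractional local minimizer. Our second theorem shows that these disappear at a slightly larger value of $\delta$.

\begin{theorem}
\label{thm:local}
Suppose that Assumption~\ref{ass:active} holds. If $\delta\ge\gamma\,\dl(\rho)$, and in particular if $\delta\ge\frac67\gamma$, then every local minimizer of $f_\delta$ on $\cC_k$ or on $\cS_k$ is a binary vector with $k$ ones.
\end{theorem}

The constants in both theorems are the best possible.

\begin{theorem}
\label{thm:sharp}
The following hold.
\begin{itemize}
\item[(i)] Fix any $1\le k<p$ and either the scaled or the unscaled relaxation. For every $\delta<2/3$, there is a $\Sigma$ with $\gamma=1$ for which the relaxation is not exact. For every $\delta<6/7$, there is a $\Sigma$ with $\gamma=1$ for which $f_\delta$ has a non-binary strict local minimizer on $\cC_k$.
\item[(ii)] Fix an integer $n\ge1$, and consider the instances, of all sizes, with unit variances, $\v v=\v1$ and $\rho<1/n$. For every $\delta>0$, the supremum of $V^*/V_\delta^*$ over these instances is $\max\{1,\dg(1/n)/\delta\}$. For every $\delta<\dl(1/n)$, one of them has a non-binary strict local minimizer on $\cC_k$.
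\end{itemize}
All the examples satisfy Assumptions~\ref{ass:pd} and~\ref{ass:active}.
\end{theorem}

Next we locate the onset of concavity. For $\v v=\v1$, sufficiency in part~(i) below is implicit in the proof of Theorem~3 of \citet{moka2025}.

\begin{proposition}
\label{prop:concave}
Let $N=\diag(\v v)$.
\begin{itemize}
\item[(i)] The function $f_\delta$ is concave on $[0,1]^p$ if and only if $\delta\ge\frac34\lambda_{\max}(N^{-1/2}\Sigma N^{-1/2})$.
\item[(ii)] For every even $p\ge4$, there is an instance with unit variances, $\v v=\v1$, $\rho=1/2$ and $k=p/2$ such that $f_\delta$ is not concave on $\cS_k$ for any $\delta<3(p+2)/28$.
\end{itemize}
\end{proposition}

By Theorem~\ref{thm:global}, the instance in (ii) is exact from $\delta=3/5$ onward. The theorem also shows that no choice of a constant $\delta$ makes the relaxation easy.

\begin{proposition}
\label{prop:hard}
For every fixed rational $\delta>0$, computing $V_\delta^*$ is NP-hard, even with unit variances and $\v v=\v1$.
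\end{proposition}

\subsection{Algorithm}

We encode $\v t\in\cS_k$ as the diagonal of an orthogonal projection $K$ of rank $k$, and then make the diagonal binary one entry at a time. For a projection $K$, define the symmetric matrix $\Gamma(K)$ by
\[
\Gamma(K)_{ii}=K_{ii},\qquad \Gamma(K)_{il}=K_{ii}K_{ll}-K_{il}^2\quad(i\ne l).
\]
This is the second-moment matrix of the determinantal sample with kernel $K$. If $0<K_{jj}<1$, then selecting or rejecting asset $j$ leads, respectively, to
\begin{equation}
\label{eq:condition}
K^{j,1}=K-\frac{K\v e_j\v e_j^\top K}{K_{jj}}+\v e_j\v e_j^\top,
\qquad
K^{j,0}=K+\frac{(I-K)\v e_j\v e_j^\top(I-K)}{1-K_{jj}}-\v e_j\v e_j^\top .
\end{equation}
Algorithm~\ref{alg:round} chooses between them using a potential $\Psi$.

\begin{algorithm}[h]
\caption{\texttt{Round}$(\Sigma,\v v,k,\delta,\v t)$}
\label{alg:round}
\begin{algorithmic}[1]
\State $\v\beta\gets\v\beta(\v t)$
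\State Increase entries of $\v t$, within $[0,1]$, until $\v1^\top\v t=k$
\State $b_j\gets\beta_j/t_j$ if $t_j>0$, and $b_j\gets0$ otherwise; $Q\gets\diag(\v b)\,\Sigma\diag(\v b)$
\State $W\gets\v\beta^\top\Sigma\v\beta+\gamma\,\dg(\rho)P_{\v t}(\v\beta)$
\State Define $\Psi(K)=\langle Q,\Gamma(K)\rangle-2W\sum_jb_jK_{jj}+W$
\State Build an orthogonal projection $K$ with diagonal $\v t$ (Lemma~\ref{lem:proj})
\For{$j=1,\dots,p$}
\If{$0<K_{jj}<1$}
\State Replace $K$ by whichever of $K^{j,1}$ and $K^{j,0}$ has the smaller value of $\Psi$
\EndIf
\EndFor
\State \Return the diagonal $\v s$ of $K$
\end{algorithmic}
\end{algorithm}

The algorithm accepts any iterate of the \texttt{Grid-FW} method of \citet{moka2025}. Once $\delta\ge\frac23\gamma$, it converts that iterate into a selection whose objective value is at least as good, whether or not the iteration has converged.

\begin{remark}[Running time]
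Line~1 solves one linear system, line~6 applies fewer than $p$ plane rotations, and each pass through the loop costs $O(p^2)$. The total is $O(p^3)$ arithmetic operations and square roots.
\end{remark}

\section{Applications}
\label{sec:app}

\subsection{Example 1: A benchmark dataset}

For their dataset of $85$ assets, \citet{moka2025} report $\eta_1\approx0.024$ and a smallest variance of $4.49\times10^{-4}$. Their theorem certifies the scaled relaxation from $\delta\approx53$. Theorem~\ref{thm:global} certifies it from $\delta=2/3$, which is about $80$ times smaller, and needs no eigenvalue computation.

\subsection{Example 2: Mean-variance and long-only portfolios}

\citet{moka2025} leave mean-variance objectives and short-selling constraints for later work. Let $U(\v\beta)=\v\beta^\top\Sigma\v\beta-\v\mu^\top\v\beta$ for some $\v\mu\in\R^p$, and let $U_0$ be the minimum of $U$ over all portfolios. Let $\mathcal B$ be either the set of all portfolios or the set of nonnegative ones.

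\begin{corollary}
\label{cor:mv}
Suppose that $\delta v_j\ge\frac23\bigl(U(\v e_j)-U_0\bigr)$ for every $j$. Then the infimum of $U(\v\beta)+\delta P_{\v t}(\v\beta)$, over $\v t\in\cC_k$ and $\v\beta\in\mathcal B$ supported by $\v t$, equals the minimum of $U$ over members of $\mathcal B$ with at most $k$ nonzero entries.
\end{corollary}

\subsection{Example 3: Generalized linear models}

Let $\v a$ collect an intercept and any mandatory coefficients, and let $B\in\R^{p\times q}$ have rows $\v b_j$. Let $L(\v a,B)$ be a twice continuously differentiable loss that is bounded below. Assume that, for some $M\succeq0$, the second derivative of $L$ with respect to $B$ in any direction $Z$ is at most $2\tr(Z^\top MZ)$, and that $c=\max_jM_{jj}>0$. For $\lambda,\delta\ge0$, the relaxation of \citet{mathur2026} is
\[
F(\v t)=\inf_{\v a,B}h(\v t,\v a,B),\qquad
h(\v t,\v a,B)=L(\v a,TB)+\sum_j\bigl[\lambda+\delta(1-t_j^2)\bigr]\|\v b_j\|^2 .
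\]
At a binary point, $F$ is the value of the ridge-penalized fit on the selected variables. With $n_0$ observations and design matrix $X$, one can take $M=X^\top X/(8n_0)$ for logistic regression and $M=X^\top X/(4n_0)$ for multinomial regression. In these cases, \citet[Theorem~1 and equation~(13)]{mathur2026} obtain exactness for $\delta\ge\lambda_{\max}(M)$.

\begin{theorem}
\label{thm:glm}
The following hold.
\begin{itemize}
\item[(i)] If $\delta\ge\frac23(c-\lambda)$, then $F$ attains its minimum over $\cS_k$ at a binary point. For every $c>\lambda\ge0$, this threshold is optimal, already for least squares.
\item[(ii)] Suppose that $\delta>\frac67c$, that $\v t$ is a local minimizer of $F$ on $\cS_k$, and that $(\v a,B)$ attains $F(\v t)$. Then $\v b_j=\v0$ whenever $t_j<1$, so $B$ has at most $k$ nonzero rows.
\end{itemize}
\end{theorem}

For logistic regression with columns of unit length, $\delta\ge1/(12n_0)$ is thus enough for exactness, whatever the number of predictors and their correlations.

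\section{Conclusion and future research}
\label{sec:conc}

The scaled Boolean relaxation is exact from $\delta=2/3$ and, under Assumption~\ref{ass:active}, has only binary local minimizers from $\delta=6/7$. Both constants are optimal, and concavity may set in only at $\delta$ of order $p$. Three questions remain open. We have shown that $\dg(\rho)$ is optimal only when $1/\rho$ is an integer, and the same holds for $\dl(\rho)$ when $\rho<1/2$. Our rounding rescales weights, so it does not respect upper limits on positions. Finally, whether a shorter grid followed by rounding improves \texttt{Grid-FW} in practice needs an empirical study.

\appendix

\section{Scaling}
\label{app:scaling}

Let $v_j=\Sigma_{jj}$, $N=\diag(\v v)$, $R=N^{-1/2}\Sigma N^{-1/2}$ and $\v w=N^{-1/2}\v1$. The scaled objective of \citet{moka2025} is
\[
-(\v w\odot\v t)^\top\bigl[TRT+\delta(I-T^2)\bigr]^{-1}(\v w\odot\v t).
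\]
Since $\v w\odot\v t=N^{-1/2}\v t$ and diagonal matrices commute, this equals \eqref{eq:f}. The concavity threshold that they give for it is $\eta_1/\min_jv_j$.

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The bracketed matrix in \eqref{eq:f} is block diagonal with respect to the support of $\v t$ and its complement. On the complement it is diagonal with entries $\delta v_j>0$. On the support it equals $T\Pi T$, where
\[
\Pi=\Sigma+\delta\diag(\v v)(T^{-2}-I)\succ0
\]
and all matrices are restricted to the support. Hence $f_\delta(\v t)=-\v1^\top\Pi^{-1}\v1$. The minimum-variance formula applied to $\Pi$ gives the claim.
\end{proof}

This proof shows that the bracketed matrix is positive definite on the whole cube, so $f_\delta$ is smooth there. It also gives
\begin{equation}
\label{eq:Phi}
f_\delta(\v t)=\min_{\v u\text{ supported by }\v t}\Phi(\v t,\v u),\qquad
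\Phi(\v t,\v u)=\v u^\top\Sigma\v u-2\,\v1^\top\v u+\delta P_{\v t}(\v u).
\end{equation}
The minimizer $\v u(\v t)$ equals $\Pi^{-1}\v1$ on the support, and is a positive multiple of $\v\beta(\v t)$ when $\v t\ne\v0$.

We need four further lemmas for Theorem~\ref{thm:global}. The first collects known facts, with proofs for completeness. We repeatedly use that an orthogonal projection satisfies
\begin{equation}
\label{eq:row}
\sum_{i\ne j}K_{ij}^2=K_{jj}(1-K_{jj}).
\end{equation}
In particular, a row whose diagonal entry is $0$ or $1$ has no other nonzero entry.

\begin{lemma}
\label{lem:proj}
The following hold.
\begin{itemize}
\item[(i)] Every $\v t\in\cS_k$ is the diagonal of an orthogonal projection $K$ of rank $k$, obtained from a diagonal projection by fewer than $p$ plane rotations.
\item[(ii)] If $0<K_{jj}<1$, then $K^{j,1}$ and $K^{j,0}$ are orthogonal projections of rank $k$ with $j$th diagonal entries $1$ and $0$. They retain the binary diagonal entries of $K$, and
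\[
\Gamma(K)=K_{jj}\,\Gamma(K^{j,1})+(1-K_{jj})\,\Gamma(K^{j,0}).
\]
\item[(iii)] There is a random binary vector $\v s$ with $|\v s|=k$, mean $\v t$ and covariance $K\odot(I-K)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), we use induction on the number of fractional entries. If there are none, take $K=\diag(\v t)$. Otherwise there are at least two, say $t_i$ and $t_j$. Move mass from $j$ to $i$ until one of them is binary, and call the result $\v t'$. By induction, $\v t'$ is the diagonal of a projection $K'$, and $K'_{ij}=0$ by \eqref{eq:row}. Since $t_j'\le t_i\le t_i'$, some angle $\theta$ satisfies $t_i'\cos^2\theta+t_j'\sin^2\theta=t_i$. Conjugating $K'$ by this rotation of the $(i,j)$ plane gives the diagonal $\v t$.

For (ii), put $\pi=K_{jj}$ and $\v a=K\v e_j$. The vector $\v a$ lies in the range of $K$ and has $\|\v a\|^2=\pi$. So $K-\v a\v a^\top/\pi$ is a projection of rank $k-1$, and it annihilates $\v e_j$. Thus $K^{j,1}$ is a projection of rank $k$ with $j$th row $\v e_j^\top$. The matrix $I-K^{j,0}$ arises from $I-K$ in the same way, so $K^{j,0}$ is a projection of rank $k$ with zero $j$th row.

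Outside row and column $j$, the two matrices equal $K+\theta\v a\v a^\top$, with $\theta=-1/\pi$ and $\theta=1/(1-\pi)$ respectively. Binary diagonal entries are retained, because $a_i=0$ at those indices. The two values of $\theta$ average to zero under the weights $\pi$ and $1-\pi$, and minors of $K+\theta\v a\v a^\top$ are affine in $\theta$. This proves the identity for entries not involving $j$. For the entry $(j,j)$ both sides equal $\pi$. For the entry $(i,j)$ the right side is $\pi(K_{ii}-K_{ij}^2/\pi)=\Gamma(K)_{ij}$.

For (iii), visit $j=1,\dots,p$ in turn. Whenever the current $K_{jj}$ is fractional, pass to $K^{j,1}$ with probability $K_{jj}$ and to $K^{j,0}$ otherwise. The process ends at some $\diag(\v s)$ with $|\v s|=k$, and $\Gamma(\diag(\v s))=\v s\v s^\top$. By (ii), $\mathbb E\,\v s\v s^\top=\Gamma(K)=\v t\v t^\top+K\odot(I-K)$ for the initial $K$. The diagonal of this identity gives $\mathbb E\,\v s=\v t$.
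\end{proof}

\begin{lemma}
\label{lem:cov}
Let $K$ be an orthogonal projection with diagonal $\v t$, and put $C=K\odot(I-K)$. Let $Q\succeq0$ satisfy $|Q_{ij}|\le r\sqrt{Q_{ii}Q_{jj}}$ for $i\ne j$, where $r\in[0,1]$. Then, for every $\alpha\in[0,1]$,
\begin{equation}
\label{eq:cov}
\langle Q,C\rangle\le\sum_jQ_{jj}(1-t_j)\bigl[\alpha+(1-\alpha)(1+r)t_j\bigr].
\end{equation}
The inequality is strict if $\alpha>0$ and $Q=\diag(\v b)\Sigma\diag(\v b)$ with $b_j(1-t_j)\ne0$ for some $j$.
\end{lemma}

\begin{proof}
Comparing entries gives $C=\diag(\v1-\v t)-G$ with $G=(I-K)\odot(I-K)$. The Schur product theorem gives $G\succeq0$, so
\begin{equation}
\label{eq:cov1}
\langle Q,C\rangle\le\sum_jQ_{jj}(1-t_j).
\end{equation}
If $Q=\diag(\v b)\Sigma\diag(\v b)$, then $Q\succeq\eta_p\diag(\v b)^2$. The slack in \eqref{eq:cov1} is then $\langle Q,G\rangle\ge\eta_p\sum_jb_j^2(1-t_j)^2$.

Next, $C_{ij}=-K_{ij}^2$ for $i\neq j$, and $2|Q_{ij}|\le r(Q_{ii}+Q_{jj})$. Using \eqref{eq:row} twice,
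\begin{equation}
\label{eq:cov2}
\langle Q,C\rangle=\sum_{i<j}K_{ij}^2\,(Q_{ii}+Q_{jj}-2Q_{ij})\le(1+r)\sum_jQ_{jj}\,t_j(1-t_j).
\end{equation}
Add $\alpha$ times \eqref{eq:cov1} to $1-\alpha$ times \eqref{eq:cov2}.
\end{proof}

\begin{lemma}
\label{lem:round}
Let $\v t\in\cC_k$, and let $\v\beta$ be any portfolio supported by $\v t$. Lines 2 onward of Algorithm~\ref{alg:round} produce a binary $\v s$ with $|\v s|=k$ that supports a portfolio $\v\beta'$ with
\[
\v\beta'^\top\Sigma\v\beta'\le\v\beta^\top\Sigma\v\beta+\gamma\,\dg(\rho)P_{\v t}(\v\beta).
\]
The inequality is strict if $P_{\v t}(\v\beta)>0$. Each $\beta_j'$ is a nonnegative multiple of $\beta_j$.
\end{lemma}

\begin{proof}
Line~2 cannot increase $P_{\v t}(\v\beta)$. If it lowers a positive value to zero, strictness is automatic. We may therefore assume that $\v t\in\cS_k$.

Apply Lemma~\ref{lem:cov} with $r=\rho$ and $\alpha=\dg(\rho)$. This choice satisfies $(1-\alpha)(1+\rho)=\alpha$, so
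\[
\langle Q,C\rangle\le\dg(\rho)\sum_j\Sigma_{jj}b_j^2(1-t_j^2)\le\gamma\,\dg(\rho)P_{\v t}(\v\beta).
\]
The first inequality is strict if $P_{\v t}(\v\beta)>0$. Since $\v t\odot\v b=\v\beta$ and $\Gamma(K)=\v t\v t^\top+C$, the initial potential is
\[
\Psi(K)=\v\beta^\top\Sigma\v\beta+\langle Q,C\rangle-W\le0 .
\]

The potential is an affine function of $\Gamma(K)$, so by Lemma~\ref{lem:proj}(ii) it never increases. At the end $K=\diag(\v s)$ with $|\v s|=k$. With $\v z=\v s\odot\v b$ and $\sigma=\v1^\top\v z$, the inequality $\Psi\le0$ gives
\[
\v z^\top\Sigma\v z\le W(2\sigma-1)\le W\sigma^2 .
\]
As $W>0$, we have $\sigma\ge1/2$. Thus $\v\beta'=\v z/\sigma$ is a portfolio of variance at most $W$. The variance is less than $W$ if the initial potential is negative.
\end{proof}

\begin{lemma}
\label{lem:active}
Suppose that Assumption~\ref{ass:active} holds, and let $\v t$ be a local minimizer of $f_\delta$ on $\cC_k$ or on $\cS_k$. Then $\v1^\top\v t=k$, and $u_j(\v t)\ne0$ whenever $t_j>0$.
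\end{lemma}

\begin{proof}
Write $\v u=\v u(\v t)$. By \eqref{eq:Phi},
\begin{equation}
\label{eq:joint}
\Phi(\v t',\v u')\ge\Phi(\v t,\v u)\quad\text{for all feasible $\v t'$ near $\v t$ and all $\v u'$ supported by $\v t'$.}
\end{equation}
Suppose that $\v1^\top\v t<k$, or that $t_j>0$ and $u_j=0$ for some $j$. In the first case, any $t_i<1$ can be increased slightly without losing feasibility. In the second case, the same is true for $i\ne j$ if we decrease $t_j$ by the same amount, and that decrease does not change $\Phi(\cdot,\v u)$.

If $0<t_i<1$ and $u_i\ne0$, increasing $t_i$ strictly lowers $\Phi$, contrary to \eqref{eq:joint}. So $\v u$ vanishes outside $\{i:t_i=1\}$, a set of size at most $k$. For $t_i>0$, optimality of $u_i$ now reads $(\Sigma\v u)_i=1$.

For $t_i=0$, increase $t_i$ slightly. This leaves the value at $\v u$ unchanged and frees the coordinate $u_i$. The derivative of $\Phi$ in that coordinate is $2\{(\Sigma\v u)_i-1\}$, and it must vanish by \eqref{eq:joint}. Hence $\v u=\Sigma^{-1}\v1$, which contradicts Assumption~\ref{ass:active}.
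\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Lemma~\ref{lem:round} with $\v\beta=\v\beta(\v t)$ gives $V(\v s)\le\v\beta^\top\Sigma\v\beta+\gamma\,\dg(\rho)P_{\v t}(\v\beta)$, and Lemma~\ref{lem:var} gives $V_\delta(\v t)=\v\beta^\top\Sigma\v\beta+\delta P_{\v t}(\v\beta)$. Comparing the two proves (i), and hence the exactness claim in (ii).

Now let $\delta\ge\gamma\,\dg(\rho)$, let Assumption~\ref{ass:active} hold, and let $\v t$ be a global minimizer. By Lemma~\ref{lem:active}, $\v t\in\cS_k$ and $\beta_j(\v t)\ne0$ on the support of $\v t$. If $\v t$ were not binary, then $P_{\v t}(\v\beta(\v t))>0$, and Lemma~\ref{lem:round} would give $V_\delta(\v s)=V(\v s)<V_\delta(\v t)$. So $\v t$ is binary and belongs to $\cD_k^*$. Conversely, every element of $\cD_k^*$ attains $V_\delta^*=V^*$.
\end{proof}

The local result uses the function $g(t)=3t^2/(1+3t^2)$ and one scalar inequality.

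\begin{lemma}
\label{lem:scalar}
If $m\ge2$ and $t_1,\dots,t_m\in(0,1)$ have an integer sum, then $\sum_jg(t_j)\le\frac67(m-1)$.
\end{lemma}

\begin{proof}
If $m=2$, then $t_1+t_2=1$. With $\omega=t_1t_2\le1/4$,
\[
\frac67-g(t_1)-g(t_2)=\frac{3(1-4\omega)(1+6\omega)}{7(4-6\omega+9\omega^2)}\ge0 .
\]
If $m\ge3$, we use
\[
\frac{4+36t}{49}-g(t)=\frac{(3t-2)^2(12t+1)}{49(1+3t^2)}\ge0 .
\]
Since $\sum_jt_j\le m-1$ and $4m\le6(m-1)$, this gives $\sum_jg(t_j)\le\{4m+36(m-1)\}/49\le\frac67(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\v t$ be a local minimizer, which lies in $\cS_k$ by Lemma~\ref{lem:active}. Suppose that the set $J=\{j:0<t_j<1\}$ is nonempty, so that $m=|J|\ge2$. We show that $\delta':=\delta/\gamma$ is less than $\dl(\rho)$.

Put $\v u=\v u(\v t)$. Let $y_j=u_j/t_j$ on the support of $\v t$ and $y_j=0$ elsewhere, and put $Q=\diag(\v y)\Sigma\diag(\v y)$. By Lemma~\ref{lem:active}, the submatrix $Q_J$ indexed by $J$ is positive definite.

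Call $\v d$ \emph{tangent} if it vanishes outside $J$ and $\v1^\top\v d=0$. For tangent $\v d$, consider the curve
\begin{equation}
\label{eq:curve}
\v t(\epsilon)=\v t+\tfrac23\epsilon\v d,\qquad \v u(\epsilon)=\v u+\epsilon\,\v y\odot\v d ,
\end{equation}
which is feasible for small $\epsilon$ of either sign. For $j\in J$ and $\xi=\epsilon d_j/t_j$,
\begin{equation}
\label{eq:expand}
\frac{u_j(\epsilon)^2}{t_j(\epsilon)^2}=y_j^2\,\frac{(1+\xi)^2}{(1+\frac23\xi)^2}=y_j^2\Bigl(1+\frac23\xi-\frac13\xi^2+O(\xi^3)\Bigr).
\end{equation}
The coefficient of $\epsilon^2$ in $\Phi(\v t(\epsilon),\v u(\epsilon))$ is therefore
\[
\v d^\top Q\v d-\delta\sum_{j\in J}v_jy_j^2d_j^2\Bigl(1+\frac1{3t_j^2}\Bigr),
\]
and it is nonnegative by \eqref{eq:joint}. Since $\delta v_j\ge\delta'\Sigma_{jj}$, we obtain
\begin{equation}
\label{eq:second}
\v d^\top Q\v d\ge\delta'\sum_{j\in J}\frac{Q_{jj}}{g(t_j)}\,d_j^2\qquad\text{for all tangent }\v d .
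\end{equation}

Let $E$ be the diagonal matrix with entries $Q_{jj}/g(t_j)$ for $j\in J$. The matrix $E^{-1/2}Q_JE^{-1/2}$ is positive definite and has trace $\sum_{j\in J}g(t_j)$. By \eqref{eq:second} and the Courant--Fischer theorem, at least $m-1$ of its eigenvalues are at least $\delta'$. Lemma~\ref{lem:scalar} now gives
\[
(m-1)\delta'<\sum_{j\in J}g(t_j)\le\tfrac67(m-1).
\]
Thus $\delta'<6/7$, which settles the case $\rho\ge1/2$.

Now let $\rho<1/2$ and $x=1+\rho$. Take a projection $K$ with diagonal $\v t$, and put $C=K\odot(I-K)$. This matrix is positive semidefinite. By \eqref{eq:row}, it satisfies $C\v1=\v0$ and vanishes outside $J\times J$. So $C$ is a sum of matrices $\v d\v d^\top$ with $\v d$ tangent. Summing \eqref{eq:second} over these vectors, and using $C_{jj}=t_j(1-t_j)$, gives
\[
\langle Q,C\rangle\ge\delta'\sum_{j\in J}Q_{jj}(1-t_j)\Bigl(t_j+\frac1{3t_j}\Bigr).
\]
For an upper bound, apply Lemma~\ref{lem:cov} with $r=\rho$ and $\alpha=2x^2/(3+x^2)\in(0,1)$. Only indices in $J$ contribute to \eqref{eq:cov}, and the inequality is strict. Moreover, for $t>0$,
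\[
\dl(\rho)\Bigl(t+\frac1{3t}\Bigr)-\bigl[\alpha+(1-\alpha)xt\bigr]=\frac{\dl(\rho)}{3t}\,(1-xt)^2\ge0 .
\]
Hence
\[
\langle Q,C\rangle<\dl(\rho)\sum_{j\in J}Q_{jj}(1-t_j)\Bigl(t_j+\frac1{3t_j}\Bigr),
\]
and comparing the two bounds yields $\delta'<\dl(\rho)$.
\end{proof}

The next two proofs use the derivatives computed in Lemma~3 of \citet{moka2025}. For $\v t\in(0,1)^p$, let $N=\diag(\v v)$ and $\v u=\Pi^{-1}\v1$, and let $D$ be diagonal with entries $v_ju_j/t_j^3$. Then
\begin{equation}
\label{eq:hess}
\partial_jf_\delta(\v t)=-\frac{2\delta v_ju_j^2}{t_j^3},\qquad
\nabla^2f_\delta(\v t)=2\delta\,D\bigl[3T^2N^{-1}-4\delta\,\Pi^{-1}\bigr]D .
\end{equation}
We record a special case. Suppose that $\v v=\v1$, that $\v t=\tau\v1$, and that $\v1$ is an eigenvector of $\Sigma$. Then the gradient is a negative multiple of $\v1$, and $D$ is a nonzero multiple of $I$. Consequently, for any eigenvector $\v d$ of $\Sigma$ with eigenvalue $\eta$,
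\begin{equation}
\label{eq:symmetric}
\v d^\top\nabla^2f_\delta(\tau\v1)\,\v d>0
\iff 3\tau^2>\frac{4\delta}{\eta+\delta(\tau^{-2}-1)}
\iff \delta<\eta\,g(\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We begin with (ii). Theorem~\ref{thm:global} gives the upper bound on $V^*/V_\delta^*$, and the ratio is always at least $1$. For the remaining lower bound, take
\[
p=n+1,\qquad k=n,\qquad \Sigma=(1+r)I-r\v1\v1^\top,\qquad \tau=\frac n{n+1},
\]
with $0\le r<1/n$. This matrix has unit diagonal and $\rho=r$. Its eigenvalue is $1-nr>0$ on $\v1$ and $1+r$ on the orthogonal complement, so both assumptions hold. Direct calculation gives
\[
V^*=\frac{1-(n-1)r}{n},\qquad
V_\delta(\tau\v1)=\frac{1-nr+\delta(2n+1)/n^2}{n+1}.
\]
As $r\uparrow1/n$, the ratio of these values tends to $(n+1)/\{(2n+1)\delta\}=\dg(1/n)/\delta$. This identifies the supremum.

At $\tau\v1$, the gradient is a negative multiple of $\v1$. By \eqref{eq:symmetric}, the Hessian is positive definite on the orthogonal complement of $\v1$ when $\delta<(1+r)g(\tau)$. The second-order sufficient conditions then make $\tau\v1$ a strict local minimizer on $\cC_k$. As $r\uparrow1/n$, the bound $(1+r)g(\tau)$ tends to $3x/(3+x^2)$ with $x=1+1/n$. This equals $\dl(1/n)$, including for $n=1$, where both are $6/7$.

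For (i), start from the two assets of the example with $n=1$. Add $k-1$ assets of variance $\epsilon\le(1-r)/2$ and $p-k-1$ assets of variance $1$, each uncorrelated with every other asset. Then $\gamma=1$ for both choices of $\v v$, and $\Sigma^{-1}\v1$ has no zero entry. The function $f_\delta$ is a sum over the diagonal blocks, to which an added asset contributes $-t_j^2/\{\Sigma_{jj}t_j^2+\delta v_j(1-t_j^2)\}$. Let $\v t^\circ\in\cS_k$ equal $1/2$ on the original pair, $1$ on the assets of variance $\epsilon$, and $0$ on the rest.

A selection of size $k$ with $l\le k-2$ assets of variance $\epsilon$ has
\[
\v1^\top\Sigma_{[\v s]}^{-1}\v1\le\frac l\epsilon+\frac{k-l}{1-r}\le\frac{k-1}\epsilon .
\]
Hence $1/V^*=(k-1)/\epsilon+1$, whereas
\[
1/V_\delta(\v t^\circ)=\frac{k-1}\epsilon+\frac2{1-r+3\delta}.
\]
So the relaxation is not exact if $\delta<(1+r)/3$. Taking $r$ close to $1$ covers every $\delta<2/3$.

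Finally, let $\delta<6/7$, and choose $r<1$ with $\delta<\frac37(1+r)$. At $\v t^\circ$, the partial derivatives on the pair have a common value $-\kappa<0$ that does not depend on $\epsilon$. The partial derivatives are $0$ where $t_j^\circ=0$. Where $t_j^\circ=1$ they are $-2\delta v_j/\epsilon^2$, which is below $-\kappa$ for small $\epsilon$. Thus $\v t^\circ$ satisfies the first-order conditions on $\cC_k$ with strict complementarity. The critical directions are the multiples of $\v e_1-\v e_2$, along which the Hessian is positive by \eqref{eq:symmetric}, since $g(1/2)=3/7$. So $\v t^\circ$ is a strict local minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
Each $u_j$ is a rational function of $\v t$, and it is positive at $\v t=\tau\v1$ for small $\tau>0$. So $D$ is invertible on a dense subset of $(0,1)^p$. By continuity, $f_\delta$ is concave exactly when the bracket in \eqref{eq:hess} is negative semidefinite throughout $(0,1)^p$. Inverting, this means $\Pi\preceq\frac{4\delta}3NT^{-2}$, that is,
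\[
\Sigma\preceq\delta N\bigl(I+\tfrac13T^{-2}\bigr).
\]
This holds for all $\v t\in(0,1)^p$ if and only if $\Sigma\preceq\frac43\delta N$, which proves (i).

For (ii), take two uncorrelated groups of $p/2$ assets, with correlation $1/2$ inside each group. Let $\v d$ equal $1$ on one group and $-1$ on the other. Both $\v1$ and $\v d$ are eigenvectors with eigenvalue $(p+2)/4$, and $\v1^\top\v d=0$. Apply \eqref{eq:symmetric} with $\tau=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from the independent set problem. Let $A$ be the adjacency matrix of a graph on $p$ vertices, let $\epsilon=1/(4p)$, and put $R=I+\epsilon A\succ0$. For $|\v s|=k$ and $A'=A_{[\v s]}$,
\[
\v1^\top R_{[\v s]}^{-1}\v1=k-\epsilon\,\v1^\top A'\v1+\epsilon^2(A'\v1)^\top(I+\epsilon A')^{-1}A'\v1\le k-\tfrac\epsilon2\,\v1^\top A'\v1 ,
\]
because $\|A'\v1\|^2\le p\,\v1^\top A'\v1$ and $\|(I+\epsilon A')^{-1}\|\le2$. The sparse optimum for $R$ is therefore $1/k$ if the graph has an independent set of size $k$, and at least $1/(k-\epsilon)$ otherwise.

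Put $\theta=\min\{1,\delta\}$ and $\Sigma=(1-\theta)\v1\v1^\top+\theta R$, which is positive definite with unit diagonal. By Lemma~\ref{lem:var}, the relaxed optimum for $(\Sigma,\delta)$ equals $1-\theta$ plus $\theta$ times the relaxed optimum for $(R,\delta/\theta)$. Since $\delta/\theta\ge1$, the latter relaxation is exact by Theorem~\ref{thm:global}. So $V_\delta^*$ decides the instance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mv}]
Binary $\v t$ carry no penalty, so the relaxed value is at most the sparse value. For the converse, let $\v\beta^0$ be the portfolio attaining $U_0$. For $\epsilon>0$, put
\[
\Sigma'=(I-\v\beta^0\v1^\top)^\top\Sigma\,(I-\v\beta^0\v1^\top)+\epsilon\v1\v1^\top .
\]
This matrix is positive definite: the first term is positive on nonzero vectors orthogonal to $\v1$, and the second is positive on all other nonzero vectors. Every portfolio satisfies
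\[
\v\beta^\top\Sigma'\v\beta=(\v\beta-\v\beta^0)^\top\Sigma(\v\beta-\v\beta^0)+\epsilon=U(\v\beta)-U_0+\epsilon .
\]
In particular, $\Sigma'_{jj}=U(\v e_j)-U_0+\epsilon$.

Let $\v\beta\in\mathcal B$ be supported by $\v t\in\cC_k$, and apply Lemma~\ref{lem:round} to $\Sigma'$ with weights $\Sigma'_{jj}$. The lemma preserves signs, so it gives $\v\beta'\in\mathcal B$ with at most $k$ nonzero entries and
\[
U(\v\beta')\le U(\v\beta)+\frac23\sum_{j:\,t_j>0}\bigl(U(\v e_j)-U_0+\epsilon\bigr)\beta_j^2(t_j^{-2}-1).
\]
The left side is at least the sparse value. Let $\epsilon\to0$ and use the hypothesis on $\delta v_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Given $B$, put $Q=M\odot(BB^\top)$. Then $Q\succeq0$ and $Q_{jj}\le c\|\v b_j\|^2$. Also, $\tr(Z^\top MZ)=\v d^\top Q\v d$ when $Z=\diag(\v d)B$.

For (i), fix $\v t\in\cS_k$ and $(\v a,B)$, and draw $\v s$ as in Lemma~\ref{lem:proj}(iii), with covariance $C$. Expand $L(\v a,\cdot)$ around $TB$. The linear term has mean zero, so Taylor's theorem gives
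\[
\mathbb E\,F(\v s)\le\mathbb E\,h\bigl(\v s,\v a,\diag(\v s)B\bigr)\le L(\v a,TB)+\langle Q,C\rangle+\lambda\sum_jt_j\|\v b_j\|^2 .
\]
Apply Lemma~\ref{lem:cov} with $r=1$ and $\alpha=\min\{1,(2c+\lambda)/(3c)\}$. This choice satisfies $c\alpha\le\lambda+\delta$ and $2c(1-\alpha)\le\delta$. Therefore
\[
\langle Q,C\rangle\le\sum_j\|\v b_j\|^2\bigl[\lambda(1-t_j)+\delta(1-t_j^2)\bigr],
\]
and so $\mathbb E\,F(\v s)\le h(\v t,\v a,B)$. The minimum of $F$ over the binary points of $\cS_k$ is thus at most $F(\v t)$.

For optimality, take $p=2$ and $k=q=1$. Let $L(\v u)=\v u^\top M\v u-2\,\v1^\top\v u$, where $M$ has diagonal entries $c$ and off-diagonal entries $-rc$ with $0\le r<1$. Up to a constant, this is a least squares loss. Both binary points have value $-1/(c+\lambda)$, whereas
\[
F(\tfrac12,\tfrac12)=-\frac{2}{c(1-r)+4\lambda+3\delta}.
\]
The latter is smaller when $3\delta<c(1+r)-2\lambda$. Now let $r\uparrow1$.

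For (ii), optimality of $B$ gives $\v b_j=\v0$ when $t_j=0$. In terms of $\v u_j=t_j\v b_j$, the penalty on a row with $t_j>0$ is
\[
\bigl\{(\lambda+\delta)t_j^{-2}-\delta\bigr\}\|\v u_j\|^2 .
\]
Let $J$ be the set of fractional indices and $m=|J|$. Suppose that $\v b_i\ne\v0$ for some $i\in J$. Then $\v b_j\ne\v0$ for every $j\in J$. Otherwise, moving a little mass from $t_j$ to $t_i$, with $TB$ held fixed, would lower $h$ and hence $F$.

Follow the curve \eqref{eq:curve} with $\v b_j$ in place of $y_j$, holding $\v a$ fixed. By \eqref{eq:expand} and the curvature bound on $L$, local minimality implies, for all tangent $\v d$,
\[
\v d^\top Q\v d\ge\sum_{j\in J}\|\v b_j\|^2d_j^2\Bigl(\delta+\frac{\lambda+\delta}{3t_j^2}\Bigr)\ge\frac\delta c\sum_{j\in J}E_{jj}d_j^2,
\]
where $E$ is diagonal with entries $E_{jj}=c\|\v b_j\|^2/g(t_j)$ for $j\in J$. The matrix $E^{-1/2}Q_JE^{-1/2}$ is positive semidefinite, has trace at most $\sum_{j\in J}g(t_j)$, and has $m-1$ eigenvalues that are at least $\delta/c$. Lemma~\ref{lem:scalar} gives $\delta\le\frac67c$, a contradiction.
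\end{proof}

\end{document}
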